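\documentclass[11pt]{article}
\usepackage{palatino}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{corollary}[theorem]{\bf Corollary}

\newcommand{\tenT}{{\mathcal T}}
\newcommand{\tenZ}{{\mathcal Z}}
\newcommand{\matF}{\mathbf{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ball}{{\sf ball}}
\newcommand{\chk}{{\sf chk}}
\newcommand{\bx}{{\sf box}}
\newcommand{\vol}{{\sf vol}}
\newcommand{\rank}{\operatorname{rank}}
\renewcommand{\paragraph}[1]{\vspace*{0.3cm}\noindent{\it #1}: }

\begin{document}
\title{On Replacing Replication by Coding in\\ Distributed Tucker Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The HOOI procedure for the Tucker decomposition multiplies an $N$-dimensional tensor by all the factor matrices but one, once for each mode. On a distributed system the $N$ products favor $N$ different processor grids, and there is rarely room for a copy of the tensor per grid. We show that one coded copy can serve them all. Let the number of processors $P$ be a power of two whose square divides the size of the tensor. For any $P^{o(1)}$ balanced distributions, we construct a linear layout that occupies the space of $1+o(1)$ copies, such that every block of every distribution is determined by $P^{o(1)}$ processors.

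We then determine the optimal communication volume of the $N$ products over all linear layouts and protocols, up to a factor $P^{o(1)}$, for every constant memory budget. This result is for fixed $N$ and cubical tensors whose mode length is a multiple of $P$ and is compressed by a factor of at least $P$. The factor matrices are replicated, and the layout is prepared in advance at no charge. In units of the output size, the optimum is $\Theta(P^{1-1/N})$ with room for exactly one copy, and it drops to $P^{o(1)}$ with room for $1+o(1)$ copies. For $N\ge3$, the smaller volume is attained at a computational load within a factor $1+o(1)$ of the optimal TTM-tree. The construction also disproves the rigidity amplification conjecture of Mittal and Raz. All the gains are asymptotic.
\end{abstract}

\section{Introduction}
Large simulations produce data in the form of dense multi-dimensional arrays, or tensors. The Tucker decomposition compresses such a tensor into a small core and one factor matrix per mode. A standard way of computing it is the HOOI procedure \cite{hooi}. Each iteration performs $N$ chains of tensor-times-matrix (TTM) products, where the $n$th chain multiplies the input tensor along every mode other than $n$. The factor matrices change between iterations, but the tensor does not. It is therefore worthwhile to choose its placement on the $P$ processors with care.

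For one chain the choice is easy. If the tensor is cut into $P$ slabs along mode $n$, then the $n$th chain needs no communication. The difficulty is that the $N$ chains ask for $N$ different cuts. We can compromise on a single grid, move the tensor between grids during the computation, or store several copies. The first two options cost communication, and the third costs memory, which is the resource that limits the size of dense problems.

Our objective is to find out whether this conflict is inherent. We show that it is inherent when the memory holds exactly one copy, and that it almost disappears once a vanishing fraction of the memory is set aside for check symbols.

\subsection*{Prior Work}
\paragraph{Trees and grids}
Austin et al.\ \cite{austin} distributed the tensor over a Cartesian grid. Chakaravarthy et al.\ \cite{source}, whose paper is our starting point, gave algorithms for finding the TTM-tree of least computational load and the dynamic gridding scheme of least volume for a given tree. Kaya and Robert \cite{kaya} proved that the tree problem is NP-hard and found faster exact algorithms. In a dynamic gridding scheme the input tensor is held in a single grid, and moving it to another grid costs as many words as it has elements.

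\paragraph{Lower bounds}
Al Daas et al.\ \cite{aldaas} proved tight communication bounds for a single multi-TTM product. They assume that the algorithm begins with one copy of the data and evaluates each term of the defining sum on one processor. Their algorithm, like the all-at-once algorithm of Minster et al.\ \cite{minster}, postpones the reduction to the end of the chain. These bounds do not cover the conflict between several chains, or layouts that store linear combinations of elements.

\subsection*{Our Contributions}
Throughout, $P$ is a power of two. The {\em storage factor} of a layout is its size divided by the size of the tensor.
\begin{itemize}
\item
{\it Coded gridding:}
Take any $P^{o(1)}$ ways of dividing a tensor equally among the processors, and assume that $P^2$ divides its size. We construct one layout with storage factor $1+o(1)$ in which every block of every one of these distributions is a linear function of the memories of $P^{o(1)}$ processors (Theorem~\ref{thm:layout}). The distributions need not be grids. Any linear protocol that uses a separate copy for each distribution can then be run on the coded layout. Its new volume is at most $P^{o(1)}$ times the sum of its old volume and its output size (Corollary~\ref{cor:sim}).

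\item
{\it Optimal volume for every memory budget:}
Fix $N\ge2$, and let every mode be compressed from length $L$ to length $K$, where $P$ divides $L$ and $L/K\ge P$. Each chain outputs $Z=LK^{N-1}$ elements. As in \cite{source}, every processor knows the factor matrices and the initial placement of the tensor is not charged. For a constant storage factor $\sigma$, the optimal volume of the $N$ chains is as follows (Theorem~\ref{thm:vol}).
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
 & Plain copies of elements & Arbitrary linear layouts\\ \hline
$\sigma=1$ & $\Theta(P^{1-1/N}Z)$ & $\Theta(P^{1-1/N}Z)$\\
$1<\sigma<N$ & $\Omega(P^{1-\lfloor\sigma\rfloor/N}Z)$, if $L/K\ge P^{\lfloor\sigma\rfloor}$ & $\Omega(Z)$ and at most $P^{o(1)}Z$\\
$\sigma\ge N$ & $0$ & $0$
\end{tabular}
\end{center}
The lower bounds hold for all linear protocols, with cancellation and unlimited local computation allowed. In particular, the first row applies to every TTM-tree and every dynamic gridding scheme.

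\item
{\it No loss in load:}
In the same regime and for $N\ge3$, we attain volume $P^{o(1)}Z$ in one round of communication. The total memory is $1+o(1)$ copies, and the load is within a factor $1+o(1)$ of the optimal TTM-tree (Theorem~\ref{thm:impl}).

\item
{\it Block rigidity:}
Mittal and Raz \cite{mittal} conjectured that applying a rigid function to many inputs in parallel yields a block-rigid function. They showed that this would give super-linear lower bounds for Turing machines with advice. Our code disproves the conjecture (Corollary~\ref{cor:rigid}).
\end{itemize}

We note two limits of these results. The code yields a gain only for values of $P$ far beyond those of any actual machine. Also, the lower bounds concern forming the $N$ products, which is the task studied in \cite{source}. They do not apply to variants of HOOI that avoid forming them.

\subsection*{Related Work}
The theory of indexability of Hellerstein et al.\ \cite{index} studies how many blocks must be read to answer a query, when blocks hold plain copies of records. In that model, serving the rectangles of all shapes in a two-dimensional array with constant redundancy requires polynomial overhead. Theorem~\ref{thm:layout} shows that the restriction to plain copies is essential there. Coding has been used to reduce communication in other settings. Coded MapReduce \cite{codedmr} saves a factor $c$ by means of $c$-fold replication, and Shutty and Wootters \cite{shutty} evaluate linear functions of encoded data with low bandwidth. Recent work on the cost of carrying out a transposition is discussed by Feng \cite{feng}; our question is how to store the data so that none is needed.

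Our construction borrows an idea from the study of matrix rigidity. Alman and Williams \cite{alman} showed that the Walsh--Hadamard matrix is not rigid, by interpolating the parity function on the likely values of an inner product. We apply their interpolation to the eigenvalues of the transposition operator. This leaves a correction of low rank, and we show that the correction can itself be distributed. The passage to arbitrary distributions uses the routing idea behind Clos networks \cite{clos}. For the lower bounds we use the standard degeneration to Borel-fixed subspaces \cite[Section~15.9]{eisenbud}. Ranks of Kronecker products on subsets of columns were used for communication bounds by Ju et al.\ \cite{ju}.

\section{Tucker Decomposition and Data Layouts}
In this section, we fix the notation and define the class of algorithms over which we optimize.

\subsection{Preliminaries}
\paragraph{TTM-chains}
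Let $\tenT$ be a real tensor of size $L_1\times\cdots\times L_N$, with $|\tenT|$ elements. Let $\matF=(\matF_1,\ldots,\matF_N)$ be the factor matrices, where $\matF_n$ has size $L_n\times K_n$. The product $\tenT\times_n\matF_n^T$ applies $\matF_n^T$ to every fiber along mode $n$. Products along different modes commute. The {\em TTM component} of HOOI computes the $N$ tensors
\[
\tenZ_n=\tenT\times_1\matF_1^T\cdots\times_{n-1}\matF_{n-1}^T\times_{n+1}\matF_{n+1}^T\cdots\times_N\matF_N^T .
\]
The new $n$th factor matrix is then obtained from an SVD of the mode-$n$ unfolding of $\tenZ_n$.

\paragraph{Computational load}
As in \cite{source}, load is counted in multiply-add operations, so the product $\tenT\times_n\matF_n^T$ costs $K_n|\tenT|$. A {\em TTM-tree} is a rooted tree with $\tenT$ at the root and one TTM at each internal node, whose $N$ root-to-leaf paths realize the $N$ chains.

\subsection{Distributed Setup}
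We write $P=2^t$ with $t\ge1$, and label the processors by the strings in $\{0,1\}^t$. Distance means Hamming distance between labels. It is only a device for the construction, and any two processors may communicate. The number of labels within distance $r$ of a given label is
\[
\ball(r)=\sum_{i\le r}\binom ti .
\]
For $1\le r\le t$ we have $\ball(r)\le(et/r)^r$. Hence $\ball(r)=P^{o(1)}$ whenever $r=o(t)$.

\paragraph{Layouts}
A {\em balanced distribution} assigns each element of $\tenT$ to one processor, so that each processor gets a {\em block} of $|\tenT|/P$ elements. A grid $q_1\times\cdots\times q_N$ with $q_n$ dividing $L_n$ is an example. More generally, a {\em layout} with storage factor $\sigma$ gives each processor at most $\sigma|\tenT|/P$ words, each a fixed linear combination of the elements of $\tenT$. The layout does not depend on $\matF$. It is {\em uncoded} if every word is a single element.

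\paragraph{Protocols}
A {\em protocol} is a sequence of transmissions of single words from one processor to another. Each word is a linear combination of the words that the sender stores or has received. At the end, each output element is formed in the same way by some processor. The coefficients, the communication pattern and the placement of the outputs may depend on $\matF$ in any manner, but not on $\tenT$. The {\em volume} is the number of transmissions.

The volume of a layout is the least volume of a protocol for the TTM component, maximized over $\matF$. We write $\vol^*(\sigma)$ for the least volume of a layout with storage factor $\sigma$.

\section{Coded Gridding}
We first treat two distributions that cross each other completely, like the rows and the columns of a square array. We then reduce the general case to this one.

\subsection{Rows and Columns}
Let $X$ be a $P\times P$ array with rows and columns indexed by $\{0,1\}^t$. Its entries, called {\em symbols}, belong to an abelian group in which doubling is invertible. For example, they may be real tensors of a common size, or integers modulo $3$. Symbols can be multiplied by dyadic rationals, and all the coefficients below are of this kind.

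Processor $p$ holds row $p$, so each column is spread over all the processors. The next lemma shows that a few check symbols suffice to concentrate every column on a small ball.

\begin{lemma}\label{lem:code}
Let $0<\delta\le1/2$, $\lambda=\ln(2t/\delta)$ and $w=\lceil t^{2/3}\lambda^{1/3}\rceil$. For each $p\in\{0,1\}^t$ there are a list $\chk_p(X)$ of at most $\delta P$ symbols and a $P\times P$ array $X^{(p)}$ with the following properties.
\begin{enumerate}
\item[(i)] Each symbol of $\chk_p(X)$ is a fixed linear combination of the entries of $X$.
\item[(ii)] Each entry of $X^{(p)}$ is a fixed linear combination of the symbols in row $p$ of $X$ and in $\chk_p(X)$. The array can be computed by $2P\cdot\ball(4w)$ multiply-add operations on symbols.
\item[(iii)] $X^{(p)}$ is zero outside the columns within distance $4w$ of $p$.
\item[(iv)] $X=\sum_pX^{(p)}$.
\end{enumerate}
In particular, column $y$ of $X$ is a linear function of the rows and the check symbols of the processors within distance $4w$ of $y$.
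\end{lemma}

The idea is as follows. If $X$ were symmetric, then row $p$ would already be column $p$. We find an operator that moves entries only between nearby columns, and that turns the transpose of $X$ back into $X$ on most of the space of arrays. What it misses is stored as check symbols, near the columns that need it.

\begin{proof}
{\it Diagonalizing the transposition.}
For $1\le i\le t$, let $\tau_i$ be the operator on arrays that exchanges the $i$th bit of the row index with the $i$th bit of the column index. These operators are commuting involutions, and their product $\tau$ is the transposition. Put
\[
\tau_S=\prod_{i\in S}\tau_i,\qquad Q_i=\frac{I-\tau_i}2,\qquad H=Q_1+\cdots+Q_t .
\]
The space of scalar arrays is the tensor product of $t$ spaces of $2\times2$ arrays, one for each bit position. In each of them, take the basis
\[
u_0=e_{00},\qquad u_1=e_{11},\qquad u_+=e_{01}+e_{10},\qquad u_-=e_{01}-e_{10}.
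\]
For a string $\xi\in\{0,1,+,-\}^t$, let $u_\xi=u_{\xi_1}\otimes\cdots\otimes u_{\xi_t}$, and let $h(\xi)$ be the number of minus signs in $\xi$. Then
\begin{equation}\label{eq:eig}
Hu_\xi=h(\xi)\,u_\xi,\qquad \tau u_\xi=(-1)^{h(\xi)}u_\xi .
\end{equation}
The change of basis and its inverse have dyadic entries. So every array of symbols has a unique expansion in the $u_\xi$, with symbols as coefficients.

\medskip\noindent{\it Windows.}
Let $s=\lfloor t/w\rfloor$ if $t\ge2w$, and $s=0$ otherwise. Choose $s$ disjoint sets of $w$ bit positions, called windows. Fewer than $2w$ positions are left over. Put $\Delta=\sqrt{w\lambda/2}$. Call a string in $\{0,1,+,-\}^w$ {\em typical} if its number of minus signs differs from $w/4$ by at most $\Delta$. By Hoeffding's inequality \cite{hoeffding}, the fraction $\beta$ of atypical strings satisfies
\[
\beta\le2\exp(-2\Delta^2/w)=\delta/t .
\]
If $\xi$ is typical on every window, then $h(\xi)$ lies between $sw/4-s\Delta$ and $sw/4+s\Delta+2w$. Since $w^3\ge t^2\lambda$, we have $2s\Delta\le t\sqrt{2\lambda/w}\le\sqrt2\,w$. Writing $h_0=\lceil sw/4-s\Delta\rceil$, we get
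\begin{equation}\label{eq:range}
0\le h(\xi)-h_0\le4w\qquad\mbox{if $\xi$ is typical on every window.}
\end{equation}

\medskip\noindent{\it The main term.}
Define the polynomial
\[
f(h)=(-1)^{h_0}\sum_{i=0}^{4w}(-2)^i\binom{h-h_0}i .
\]
It has degree $4w$ and maps integers to integers. By the binomial theorem, $f(h)=(-1)^h$ for all integers $h$ with $0\le h-h_0\le4w$.

On $\{0,1\}^t$, the function $f(b_1+\cdots+b_t)$ equals a multilinear polynomial of degree at most $4w$, whose coefficients are integers because its values are. The $Q_i$ are commuting projections, so we may substitute them for the $b_i$. This gives
\begin{equation}\label{eq:local}
f(H)=\sum_{|S|\le4w}c_S\,\tau_S
\end{equation}
with dyadic coefficients $c_S$.

Let $X_p$ be the array that agrees with $X$ on row $p$ and is zero elsewhere. The array $\tau X_p$ is supported on column $p$, and $\tau_S$ changes at most $|S|$ bits of a column index. By (\ref{eq:local}), the array $f(H)\tau X_p$ is supported on the columns within distance $4w$ of $p$.

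\medskip\noindent{\it The check symbols.}
Consider the residual $R=X-f(H)\tau X$. By (\ref{eq:eig}), its coefficient at $u_\xi$ is that of $X$ multiplied by $1-f(h(\xi))(-1)^{h(\xi)}$. By (\ref{eq:range}), this multiplier is zero if $\xi$ is typical on every window. Hence $R=R_1+\cdots+R_s$, where $R_j$ collects the terms whose first atypical window is the $j$th.

Now expand $R_j$ in a mixed basis, using the vectors $u$ on window $j$ and the standard basis on the other positions. Only the arrays
\[
u_\eta\otimes e_{x'y'},\qquad \eta\mbox{ atypical},\quad x',y'\in\{0,1\}^{t-w},
\]
can occur. Their coefficients are the check symbols. For each $y'$ there are $\beta4^w2^{t-w}$ of them. We divide these equally among the $2^w$ processors whose labels equal $y'$ outside window $j$. Each processor gets $\beta4^w2^{t-2w}=\beta P$ symbols, which is an integer since $t\ge2w$. Over all the windows it gets $s\beta P\le\delta P$ symbols, and they form $\chk_p(X)$. This proves (i).

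The array $u_\eta\otimes e_{x'y'}$ has at most $2^w$ nonzero entries. They lie in columns that equal $y'$ outside window $j$, and so within distance $w$ of the processor holding the coefficient.

\medskip\noindent{\it The decomposition.}
Let $R^{(p)}$ be the sum of the mixed basis arrays assigned to $p$, each multiplied by its check symbol, and set
\[
X^{(p)}=f(H)\tau X_p+R^{(p)} .
\]
Both terms satisfy (iii). Summing over $p$ gives $f(H)\tau X+R=X$, which is (iv). The first term takes $P\cdot\ball(4w)$ operations by (\ref{eq:local}). The second is present only if $t\ge2w$, and takes at most $\delta P2^w\le P\cdot\ball(4w)$ operations. This proves (ii).
\end{proof}

\noindent{\bf Remarks:}
A single window of length $t$ would suffice to show that the map $X\mapsto R$ has low rank. The short windows are what allow each check symbol to affect only nearby columns.

The check symbols can be prepared at about the cost of one regridding. Every basis array in the proof is supported on one orbit of positions under the $\tau_i$, so each check symbol depends on one orbit. An orbit has at most $P$ positions. Gathering each orbit on one processor and sending out its check symbols moves at most $(1+\delta)P^2$ symbols in all.

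\subsection{Arbitrary Distributions}
To use Lemma~\ref{lem:code}, the rows of $X$ need not be stored. It is enough that they can be recovered. We can therefore apply the lemma twice, through an intermediate distribution that is never kept in memory.

\begin{theorem}\label{thm:layout}
Let $P=2^t$, let $P^2$ divide $|\tenT|$, and let $\pi_1,\ldots,\pi_m$ be balanced distributions. For $0<\delta\le1/2$, put
\[
r=8\left\lceil t^{2/3}\ln^{1/3}(4mt/\delta)\right\rceil .
\]
There is a layout with storage factor $1+\delta$ such that, for all $j$ and $p$, the block assigned to $p$ by $\pi_j$ is a linear function of the words stored within distance $r$ of $p$. If $m/\delta=P^{o(1)}$, then the number of these processors is $\ball(r)=P^{o(1)}$.
\end{theorem}
\begin{proof}
Fix $j$. Form a bipartite multigraph on two copies of the set of processors, with an edge from $\pi_1(e)$ to $\pi_j(e)$ for each element $e$ of the tensor. The graph is regular of degree $|\tenT|/P$. By K\H{o}nig's edge coloring theorem, it is a disjoint union of that many perfect matchings. Divide the matchings into $P$ equal groups labeled by the processors, and let $\pi_j'(e)$ be the group that contains $e$.

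Every block of $\pi'_j$ meets every block of $\pi_1$, and every block of $\pi_j$, in exactly $|\tenT|/P^2$ elements. Taking these intersections as symbols, we arrange the tensor as a $P\times P$ array in two ways. The array $A_j$ has the blocks of $\pi_1$ as rows and those of $\pi'_j$ as columns. The array $B_j$ has the blocks of $\pi'_j$ as rows and those of $\pi_j$ as columns.

Apply Lemma~\ref{lem:code} with parameter $\delta/(2m)$ to all these arrays, so that $4w=r/2$. Processor $p$ stores its block under $\pi_1$, together with $\chk_p(A_j)$ and $\chk_p(B_j)$ for all $j$. This amounts to at most $(1+\delta)|\tenT|/P$ words.

The block of $p$ under $\pi_j$ is column $p$ of $B_j$. It is a linear function of row $q$ of $B_j$ and of $\chk_q(B_j)$, for the $q$ within distance $r/2$ of $p$. Row $q$ of $B_j$ consists of the same elements as column $q$ of $A_j$. That column is a linear function of the words stored within distance $r/2$ of $q$. The first claim follows from the triangle inequality. If $m/\delta=P^{o(1)}$, then $\ln(4mt/\delta)=o(t)$, and so $r=o(t)$.
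\end{proof}

Blocks are large, and we do not want to assemble them. Linearity lets each processor compress its share of a block before sending it.

\begin{corollary}\label{cor:sim}
In the setting of Theorem~\ref{thm:layout}, suppose that a protocol has volume $V$ and produces $V_{\rm out}$ output elements when each processor holds its blocks under all of $\pi_1,\ldots,\pi_m$. Then the same outputs can be produced from the coded layout with volume at most $\ball(r)\cdot(V+V_{\rm out})$.
\end{corollary}
\begin{proof}
Each word that $p$ sends or outputs is a linear function of its blocks plus a linear function of the words it has received. By Theorem~\ref{thm:layout}, the first part is a sum of $\ball(r)$ terms, one computable by each processor within distance $r$ of $p$. The processors other than $p$ send their terms to $p$, and the original protocol is then run. The volume is at most $(\ball(r)-1)(V+V_{\rm out})+V$.
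\end{proof}

There are at most $\binom{t+N-1}{N-1}$ grids. For fixed $N$ and $\delta=1/t$, a single layout therefore serves all the grids that divide the tensor evenly, with
\begin{equation}\label{eq:rho}
\ball(r)=\exp\big(O(t^{2/3}\log^{4/3}t)\big).
\end{equation}
Each branch of a TTM-tree may then start from a grid of its own, and the input tensor is never regridded.

\subsection{Block Rigidity}
Mittal and Raz \cite{mittal} consider functions whose input and output each consist of $k$ blocks of $n$ bits. Such a function is {\em $(a,b)$-block-rigid} unless there is a set of at least $2^{nk-a}$ inputs on which each output block is a function of $b$ fixed input blocks. For $n=1$ it is called {\em $(a,b)$-rigid}. Given $g:\{0,1\}^k\to\{0,1\}^k$, the function $g^{\otimes n}$ applies $g$ to the $i$th bits of the $k$ blocks, for each $1\le i\le n$.

Their Conjecture~1 states that there is a constant $c>0$ such that $g^{\otimes n}$ is $(cna,cb)$-block-rigid for every $n$ and every $(a,b)$-rigid $g$. By their Proposition~8, $(k/8,k/8)$-rigid functions exist for all large $k$.

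\begin{corollary}\label{cor:rigid}
Let $k=2^t$ with $t\ge2$. There is a number $b=k^{o(1)}$ such that for no $g:\{0,1\}^k\to\{0,1\}^k$ is $g^{\otimes k}$ $(4k^2/t,\,b)$-block-rigid. In particular, the conjecture is false.
\end{corollary}
\begin{proof}
View bits as integers modulo $3$. Let $A$ be the $k\times k$ array whose rows are the input blocks. Let $B$ be the array whose row $q$ is $g$ applied to column $q$ of $A$. The columns of $B$ are the output blocks.

Apply Lemma~\ref{lem:code} to $A$ and $B$ with $P=k$ and $\delta=1/t$. Together, their check symbols take at most $3^{2k^2/t}\le2^{4k^2/t}$ values. So they are constant on some set of at least $2^{k^2-4k^2/t}$ inputs. On this set, column $p$ of $B$ is determined by the rows of $B$ within distance $4w$ of $p$. Row $q$ of $B$ is determined by column $q$ of $A$, and hence by the rows of $A$ within distance $4w$ of $q$. We may thus take $b=\ball(8w)=k^{o(1)}$.

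For a $(k/8,k/8)$-rigid $g$, the conjecture would make $g^{\otimes k}$ $(ck^2/8,ck/8)$-block-rigid. This is a contradiction for large $t$.
\end{proof}

\section{Communication Volume}\label{sec:vol}
We now determine the optimal volume of the TTM component. From here on, $L_n=L$ and $K_n=K$ for all modes, and $Z=LK^{N-1}$ is the size of each $\tenZ_n$. The implied constants may depend on $N$ and $\sigma$.

\begin{theorem}\label{thm:vol}
Fix $N\ge2$ and $\sigma\ge1$. Let $P$ tend to infinity through powers of two, with $P$ dividing $L$ and $L/K\ge P$.
\begin{enumerate}
\item[(a)] If $\sigma=1$, then $\vol^*(\sigma)=\Theta(P^{1-1/N}Z)$.
\item[(b)] If $1<\sigma<N$, then $(1-\sigma/N-o(1))\,Z\le\vol^*(\sigma)\le P^{o(1)}Z$. The upper bound holds already at storage factor $1+1/\log_2P$.
\item[(c)] If $1<\sigma<N$ and $L/K\ge P^{\lfloor\sigma\rfloor}$, then every uncoded layout with storage factor $\sigma$ has volume $\Omega(P^{1-\lfloor\sigma\rfloor/N}Z)$.
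\item[(d)] If $\sigma\ge N$, then $\vol^*(\sigma)=0$.
\end{enumerate}
\end{theorem}

We first derive the upper bounds. We then prove two lemmas on the rank of a chain restricted to a subspace, and deduce the lower bounds from them.

\subsection{Upper Bounds}
For (d), store $N$ copies and cut the $n$th copy into $P$ slabs along mode $n$. Each processor computes a slab of each $\tenZ_n$ on its own. For (b), apply Corollary~\ref{cor:sim} to this protocol, with $V=0$, $V_{\rm out}=NZ$ and $\delta=1/t$. The factor $P^{o(1)}$ is of the form (\ref{eq:rho}).

For (a), we use the postponed reduction of \cite{aldaas,minster}. Take a grid in which each $q_n$ is $2^{\lfloor t/N\rfloor}$ or $2^{\lceil t/N\rceil}$. Every processor applies the whole $n$th chain to its block, using the matching rows of the factor matrices, and obtains $Z/q_n$ partial sums. Sending these to the processors that add them up costs at most $PZ/q_n\le2P^{1-1/N}Z$ words per chain.

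\subsection{Chains Restricted to Subspaces}
Let $\Phi_n(\matF)$ be the matrix of the map $\tenT\mapsto\tenZ_n$, and let $W_n(\matF)$ be its row space. This space is the tensor product of $\R^L$ along mode $n$ and the column spaces of the $\matF_m$ along the other modes.

A statement holds for {\em generic} $\matF$ if it holds outside the zero set of a nonzero polynomial. Finitely many such statements hold simultaneously for generic $\matF$. Generic factor matrices have full column rank, and then $\dim W_n(\matF)=Z$. The quantities below depend only on the column spaces, so the lower bounds also hold for factor matrices with orthonormal columns.

Write $[L]=\{1,\ldots,L\}$. A set $D\subseteq[L]^N$ is a {\em down-set} if it is closed under decreasing a coordinate. For $J\subseteq[L]$ with $|J|=K$, let
\[
\bx_n(J)=\{x\in[L]^N:\ x_m\in J\mbox{ for all }m\ne n\}.
\]

\begin{lemma}\label{lem:down}
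For every subspace $E$ of $(\R^L)^{\otimes N}$, there is a down-set $D$ with $|D|=\dim E$ such that, for generic $\matF$ and for all $n$ and $J$,
\[
\rank\big(\Phi_n(\matF)|_E\big)\ \ge\ |D\cap\bx_n(J)|\ \ge\ \dim\big(E\cap W_n(\matF)\big).
\]
\end{lemma}
\begin{proof}
Extend the scalars to $\C$. The group $GL_L(\C)^N$ acts on the Grassmannian of subspaces of dimension $\dim E$. The Zariski closure of the orbit of $E$ is an invariant projective variety. The Borel fixed point theorem \cite[Theorem~10.4]{borel} states that a connected solvable linear algebraic group acting on a nonempty projective variety over $\C$ has a fixed point. Hence the closure contains a subspace $E_0$ that is fixed by all tuples of invertible upper triangular matrices.

The tuples of diagonal matrices act on the unit tensors $e_x$, $x\in[L]^N$, by distinct characters. So $E_0$ is spanned by the $e_x$ with $x$ in some set $D$. Applying the map $e_i\mapsto e_i+e_{i-1}$ along one mode shows that $D$ is a down-set.

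Fix $n$ and $J$, and put $b=|D\cap\bx_n(J)|$. Let $\matF^J$ be the choice in which every factor matrix has the columns $e_j$, $j\in J$. For $E_0$ and $\matF^J$, the rank and the dimension in the statement both equal $b$. Having rank at least $b$ and having intersection of dimension at most $b$ are Zariski open conditions on the subspace. So both hold for $\matF^J$ and some member $gE$ of the orbit, where $g=(g_1,\ldots,g_N)$. Consequently, the first inequality holds for $E$ and the factor matrices $g_m^T\matF^J_m$. The second holds for $E$ and the factor matrices $g_m^{-1}\matF^J_m$.

Fix a real basis of $E$. The first inequality says that $\Phi_n(\matF)$, applied to this basis, has a nonzero minor of order $b$. For $\matF$ of full column rank, the second says that the basis and the rows of $\Phi_n(\matF)$ together have a nonzero minor of order $\dim E+Z-b$. These minors are real polynomials in $\matF$, and we have shown that one of each kind is not identically zero. Both inequalities therefore hold for generic real $\matF$.
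\end{proof}

The next lemma expresses the conflict between the chains: no large subspace is compressed well by all of them.

\begin{lemma}\label{lem:rank}
If $\dim E\ge\mu L^N$ with $\mu>0$, then for generic $\matF$,
\[
\max_n\ \rank\big(\Phi_n(\matF)|_E\big)\ \ge\ \frac Z{2N}\,\min\{\mu^{1/N},\ \mu L/K\}.
\]
\end{lemma}
\begin{proof}
Take $D$ from Lemma~\ref{lem:down} and $J=[K]$. Suppose first that at least half of the points of $D$ have all their coordinates larger than $K$. One of these points has a coordinate $x_n\ge(\mu/2)^{1/N}L$. As $D$ is a down-set, it contains at least $x_nK^{N-1}\ge\mu^{1/N}Z/2$ points of $\bx_n(J)$.

Otherwise, for some mode $m$, the down-set $\{x\in D:x_m\le K\}$ has at least $\mu L^N/(2N)$ points. Choose any $n\ne m$, and restrict the remaining $N-2$ coordinates to $[K]$, one at a time. The fibers of a down-set are initial segments, so each restriction keeps at least a fraction $K/L$ of the points. Thus $|D\cap\bx_n(J)|\ge\mu L^2K^{N-2}/(2N)$, as required.
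\end{proof}

\subsection{Lower Bounds}
Fix a layout. For a set $I$ of processors, let $E_I$ be the space of tensors for which all the words stored outside $I$ are zero. Let $U_p$ be the span of the coefficient vectors of the words stored by $p$. Choose $\matF$ generic for all these finitely many subspaces, and take any protocol for this $\matF$. Let $V$ be its volume, and let $v_p$ be the number of words that $p$ sends or outputs. Then $\sum_pv_p=V+NZ$.

We claim that for all $I$ and $n$,
\begin{equation}\label{eq:cut}
\sum_{p\in I}v_p\ \ge\ \rank\big(\Phi_n(\matF)|_{E_I}\big).
\end{equation}
Consider a tensor in $E_I$ for which every word sent or output by a member of $I$ is zero. By induction over the transmissions, the other processors only ever hold zeros, so all the outputs are zero. Hence the kernel of $\Phi_n(\matF)$ has codimension at most $\sum_{p\in I}v_p$ in $E_I$, which proves the claim.

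\subsubsection*{No Redundancy}
Let $\sigma=1$. Some processor $p$ has $v_p\le(V+NZ)/P$. The other processors store at most $(1-1/P)L^N$ words, so $\dim E_{\{p\}}\ge L^N/P$. Apply (\ref{eq:cut}) and Lemma~\ref{lem:rank} with $\mu=1/P$. Since $\mu L/K\ge1$, we get
\[
V+NZ\ \ge\ \frac{P^{1-1/N}Z}{2N}.
\]
This proves the lower bound in (a).

\subsubsection*{Uncoded Layouts}
Put $c=\lfloor\sigma\rfloor$ and $\varepsilon=1-\sigma/(c+1)>0$. By counting words, at least $\varepsilon L^N$ elements are stored on at most $c$ processors. Call $p$ {\em light} if
\[
v_p\le\frac{2\sigma}\varepsilon\cdot\frac{V+NZ}P .
\]
At most $\varepsilon P/(2\sigma)$ processors are not light, and together they store at most $\varepsilon L^N/2$ elements. So for at least $\varepsilon L^N/2$ elements, all the copies lie within some $c$-tuple of light processors. There are at most $P^c$ tuples. Hence some set $I$ of at most $c$ light processors has $\dim E_I\ge\mu L^N$, where $\mu=\varepsilon/(2P^c)$.

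Since $L/K\ge P^c$, we have $\mu L/K\ge\varepsilon/2\ge\mu^{1/N}$ for large $P$. By (\ref{eq:cut}) and Lemma~\ref{lem:rank},
\[
\frac{2c\sigma}\varepsilon\cdot\frac{V+NZ}P\ \ge\ \frac Z{2N}\Big(\frac\varepsilon{2P^c}\Big)^{1/N}.
\]
As $c<N$, this gives $V=\Omega(P^{1-c/N}Z)$ and proves (c).

\subsubsection*{Arbitrary Layouts}
We first show that every processor $p$ satisfies
\begin{equation}\label{eq:own}
\sum_n\dim\big(U_p\cap W_n(\matF)\big)\ \le\ (1+o(1))\,\sigma Z/P .
\end{equation}
Apply Lemma~\ref{lem:down} to $U_p$, with $J=\{L-K+1,\ldots,L\}$. The down-set has $|D|\le\sigma L^N/P$. Let $\ell_n$ be the largest $n$th coordinate of a point in $D\cap\bx_n(J)$, or $0$ if there is no such point. The $n$th term of (\ref{eq:own}) is then at most $\ell_nK^{N-1}$.

The set $D$ contains every point with $x_n\le\ell_n$ and $x_m\le L-K$ for all $m\ne n$. So each $\ell_n$ is at most $\ell=|D|/(L-K)^{N-1}=O(L/P)$. The $N$ sets
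\[
\{x:\ x_n\le\ell_n,\ \mbox{and }\ell<x_m\le L-K\mbox{ for all }m\ne n\}
\]
are therefore disjoint subsets of $D$. It follows that $(L-K-\ell)^{N-1}\sum_n\ell_n\le\sigma L^N/P$. Since $K+\ell=O(L/P)$, we obtain $\sum_n\ell_n\le(1+o(1))\sigma L/P$, and (\ref{eq:own}) follows.

Suppose that $p$ receives $r_p$ words. The elements of $\tenZ_n$ that it outputs are linearly independent members of $W_n(\matF)$. They lie in the sum of $U_p$ and a space of dimension at most $r_p$. So their number is at most $\dim(U_p\cap W_n(\matF))+r_p$. Summing over $n$ and $p$ and using (\ref{eq:own}), we get
\[
NZ\le(1+o(1))\,\sigma Z+NV .
\]
This is the lower bound in (b), and the proof of Theorem~\ref{thm:vol} is complete. \qed

\medskip\noindent{\bf Remarks:}
Linearity is not essential for the lower bounds. Suppose that the stored words, the transmitted words and the outputs are differentiable functions of their arguments, as in the model of Abelson \cite{abelson}, and that the communication pattern does not depend on $\tenT$. Differentiating at $\tenT=0$ gives a linear layout and a linear protocol with the same storage and volume.

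\section{Distributed Implementation}
Corollary~\ref{cor:sim} controls only the volume. A processor that decoded its shares of the blocks before multiplying them would increase its load considerably. We avoid this by performing the expensive products first, directly on the coded data.

\begin{theorem}\label{thm:impl}
Fix $N\ge3$. Let $P$ tend to infinity through powers of two, with $P$ dividing $L$ and $L/K\ge P$. There is a layout on which the TTM component can be computed in one round, such that:
\begin{enumerate}
\item[(i)] each processor sends and receives $P^{o(1)}Z/P$ words;
\item[(ii)] each processor uses $(1+o(1))|\tenT|/P$ words of memory, including working space;
\item[(iii)] the total load is at most $1+o(1)$ times that of the optimal TTM-tree.
\end{enumerate}
\end{theorem}
\begin{proof}
{\it Layout.}
Divide $[L]$ into $P$ equal intervals labeled by the processors. For $2\le n\le N$, let $A_n$ be the $P\times P$ array whose entry $(x,y)$ is the part of $\tenT$ with mode-$1$ index in interval $x$ and mode-$n$ index in interval $y$. Row $p$ of every $A_n$ is the $p$th slab along mode $1$. Processor $p$ stores this slab and the lists $\chk_p(A_n)$, taken with $\delta=1/(Nt)$. The storage factor is at most $1+1/t$. Put $\rho=\ball(4w)=P^{o(1)}$.

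\medskip\noindent{\it Protocol.}
For $n\ge2$, let $Y_n$ be obtained from $A_n$ by multiplying every symbol by $\matF_m^T$ along all the modes $m\notin\{1,n\}$. Processor $p$ performs three steps.
\begin{enumerate}
\item It multiplies its slab and the symbols of $\chk_p(A_n)$ along these modes. The code has scalar coefficients, so the results are row $p$ of $Y_n$ and $\chk_p(Y_n)$.
\item It computes $Y_n^{(p)}$.
\item For each $y$ within distance $4w$ of $p$, it views column $y$ of $Y_n^{(p)}$ as a tensor of length $L$ along mode $1$, and multiplies it by $\matF_1^T$ along that mode. It sends the resulting $Z/P$ words to processor $y$.
\end{enumerate}
By parts (iii) and (iv) of Lemma~\ref{lem:code}, the tensors received by $y$ add up to the $y$th slab of $\tenZ_n$ along mode $n$. Processor $p$ obtains its slab of $\tenZ_1$ locally, by multiplying row $p$ of $Y_2$ along mode $2$. Each processor sends and receives at most $N\rho Z/P$ words, which proves (i).

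\medskip\noindent{\it Load.}
Only two TTMs are applied to the slabs themselves. The product along mode $3$ serves $n=2$, and the product along mode $2$ serves all $n\ge3$. Over all the processors, they cost $2K|\tenT|$. The first TTM on the check symbols costs at most $K|\tenT|/t$. There are $O(1)$ other TTMs in step 1 and in the first chain, and each acts on data that has already shrunk by a factor $L/K\ge P$.

The array $Y_n$ has $L^2K^{N-2}\le|\tenT|/P$ words, because $N\ge3$. By Lemma~\ref{lem:code}(ii), step 2 costs at most $2\rho|\tenT|/P$ per chain over all the processors. Step 3 and the final additions cost $O(\rho K|\tenT|/P)$. The total load is thus $(2+o(1))K|\tenT|$.

In any TTM-tree, the $n$th chain cannot pass through a node that multiplies along mode $n$. So the root has at least two children, and the load is at least $2K|\tenT|$. This proves (iii).

\medskip\noindent{\it Memory.}
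The intermediate results on a processor occupy $O(\rho|\tenT|/P^2)$ words. The factor matrices occupy $NLK\le NL^2/P$ words. Both quantities are $o(|\tenT|/P)$, which proves (ii).
\end{proof}

\noindent{\bf Remarks:}
By the remark after Lemma~\ref{lem:code}, the layout is built from the slabs with volume $O(|\tenT|)$. This is of the same order as loading the tensor, and it is paid once for all iterations and all core sizes. It is much larger than the volume of one iteration.

The SVD step can be carried out through Gram matrices, as in \cite{source}. Regridding the $\tenZ_n$, summing the Gram matrices and broadcasting the new factor matrices together take $O(Z+PL^2)$ words. This is $O(Z)$ when $K^{N-1}\ge PL$.

\section{Conclusions}
We considered the problem of placing a dense tensor so that it suits several processor grids at once. With a vanishing fraction of check symbols, one layout can stand in for any $P^{o(1)}$ balanced distributions, at an overhead of $P^{o(1)}$. For the cubical tensors of Theorem~\ref{thm:vol}, this lowers the volume of the TTM component from $\Theta(P^{1-1/N})$ to $P^{o(1)}$ times the output size. The lower bounds show that both the redundancy and the coding are needed for this gain.

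Three questions remain open. The exact overhead lies between a constant and the bound (\ref{eq:rho}). The optimal volume is not determined when $P$ exceeds the compression factor $L/K$, although Corollary~\ref{cor:sim} still applies as long as $P^2$ divides $|\tenT|$. Finally, it would be valuable to find codes that give a gain at realistic numbers of processors, and to analyze their behavior in floating point arithmetic.

\begin{thebibliography}{99}
\bibitem{abelson}
H.~Abelson, ``Lower bounds on information transfer in distributed computations,'' {\em J. ACM}, vol.~27, 1980.
\bibitem{aldaas}
H.~Al Daas, G.~Ballard, L.~Grigori, S.~Kumar, and K.~Rouse, ``Communication lower bounds and optimal algorithms for multiple tensor-times-matrix computation,'' arXiv:2207.10437, 2022.
\bibitem{alman}
J.~Alman and R.~Williams, ``Probabilistic rank and matrix rigidity,'' in {\em STOC}, 2017.
\bibitem{austin}
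W.~Austin, G.~Ballard, and T.~G. Kolda, ``Parallel tensor compression for large-scale scientific data,'' in {\em IPDPS}, 2016.
\bibitem{borel}
A.~Borel, {\em Linear Algebraic Groups}, 2nd ed. Springer, 1991.
\bibitem{source}
V.~T. Chakaravarthy, J.~W. Choi, D.~J. Joseph, X.~Liu, P.~Murali, Y.~Sabharwal, and D.~Sreedhar, ``On optimizing distributed Tucker decomposition for dense tensors,'' arXiv:1707.05594, 2017.
\bibitem{clos}
C.~Clos, ``A study of non-blocking switching networks,'' {\em Bell System Technical Journal}, vol.~32, 1953.
\bibitem{hooi}
L.~De Lathauwer, B.~De Moor, and J.~Vandewalle, ``On the best rank-1 and rank-$(R_1,R_2,\ldots,R_N)$ approximation of higher-order tensors,'' {\em SIAM J. Matrix Anal. Appl.}, vol.~21, 2000.
\bibitem{eisenbud}
D.~Eisenbud, {\em Commutative Algebra with a View Toward Algebraic Geometry}. Springer, 1995.
\bibitem{feng}
P.~Feng, ``Arithmetic tensor geometry and the cost of sharing information,'' arXiv:2612.21913, 2026.
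\bibitem{index}
J.~M. Hellerstein, E.~Koutsoupias, D.~P. Miranker, C.~H. Papadimitriou, and V.~Samoladas, ``On a model of indexability and its bounds for range queries,'' {\em J. ACM}, vol.~49, 2002.
\bibitem{hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' {\em J. Amer. Statist. Assoc.}, vol.~58, 1963.
\bibitem{ju}
C.~Ju, Y.~Zhang, and E.~Solomonik, ``Communication lower bounds for nested bilinear algorithms via rank expansion of Kronecker products,'' arXiv:2107.09834, 2021.
\bibitem{kaya}
O.~Kaya and Y.~Robert, ``Computing dense tensor decompositions with optimal dimension trees,'' {\em Algorithmica}, vol.~81, 2019.
\bibitem{codedmr}
S.~Li, M.~A. Maddah-Ali, Q.~Yu, and A.~S. Avestimehr, ``A fundamental tradeoff between computation and communication in distributed computing,'' {\em IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{minster}
R.~Minster, Z.~Li, and G.~Ballard, ``Parallel randomized Tucker decomposition algorithms,'' arXiv:2211.13028, 2022.
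\bibitem{mittal}
K.~Mittal and R.~Raz, ``Block rigidity: Strong multiplayer parallel repetition implies super-linear lower bounds for Turing machines,'' arXiv:2011.09093, 2020.
\bibitem{shutty}
N.~Shutty and M.~Wootters, ``Low-bandwidth recovery of linear functions of Reed-Solomon-encoded data,'' arXiv:2107.11847, 2021.
\end{thebibliography}

\end{document}
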